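# A relaxed proximal bundle method without sufficient decrease for generalized fractional programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Strodiot, Crouzeix, Ferland and Nguyen tested, without a convergence proof, a bundle method for generalized fractional programs with convex data that accepts the first trial point improving the objective. This method can fail. We ask when it is repaired by moving only a fraction $\theta_k$ of the way to that point, keeping the cut at the current point in the model. Assume that the level set and the subgradients are bounded, that the weights lie between two positive constants, and that the proximal parameters and the $\theta_k$ stay away from zero. We prove that convergence to the optimal value is guaranteed in $\mathbb R^n$ if and only if $\sum_k(1-\theta_k)\cdots(1-\theta_{k+n-1})=+\infty$. For constant $\theta<1$ the error after $k$ serious steps is $O(1/k)$, and it decreases R-linearly under quadratic growth. In these bounds $\theta^2(1-\theta)^n$ plays the part of the missing sufficient decrease parameter. Piecewise linear examples show that the factor $(1-\theta)^n$ cannot be avoided.

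**Keywords** Fractional programming · Dinkelbach algorithms · Bundle methods · Simple decrease · Relaxation

**AMS Classification** 90C32 · 90C25

## 1 Introduction

We are concerned with the problem

$$(P)\qquad \lambda^*=\inf_{x\in X}\Big\{\lambda(x)=\max_{1\le i\le p}\frac{f_i(x)}{g_i(x)}\Big\},$$

in which $X\subseteq\mathbb R^n$ is nonempty, closed and convex, the functions $f_i,g_i$ are continuous on $X$, and the $g_i$ are positive. Given $x^k\in X$, $\lambda_k=\lambda(x^k)$ and weights $w_i^k>0$, the Dinkelbach-type methods of Crouzeix et al. [6,7] minimize

$$F^k(x)=\max_{1\le i\le p}\frac{f_i(x)-\lambda_kg_i(x)}{w_i^k}.$$

Gugat [9] and Roubi [14] regularized this subproblem with a proximal term. For convex data, Strodiot et al. [15] made the method implementable by replacing $F^k$ with a piecewise linear minorant $\varphi^k$ and computing

$$y^k=\operatorname*{argmin}_{y\in X}\Big\{\varphi^k(y)+\frac1{2\alpha_k}\|y-x^k\|^2\Big\}.\tag{1}$$

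Their method B1 refines $\varphi^k$ until

$$F^k(y^k)\le c\,\varphi^k(y^k),\tag{2}$$

where $c\in(0,1)$ is fixed, and then sets $x^{k+1}=y^k$. Since $F^k(x^k)=0$, this is the sufficient decrease test of bundle methods.

The experiments in [15] include another method, B3, in which (2) is replaced by $F^k(y^k)<0$. It solved all the test problems, but was left without a proof. No proof is possible, because B3 can oscillate (Example 4.1). Even an exact line search does not help (Remark 4.1). We therefore ask whether it suffices to stop short of the trial point:

$$x^{k+1}=x^k+\theta_k(y^k-x^k),\qquad 0<\theta_k\le1.\tag{3}$$

This does not force a sufficient decrease at any given iteration, since $F^k$ may be almost constant on $[x^k,y^k]$. The answer turns out to depend on the dimension. For convex data, models containing the cut at $x^k$, and under the boundedness assumptions (A1) and (A2) of Sect. 2, we prove the following.

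1. If $\inf_k\theta_k>0$, then $\lambda_k\to\lambda^*$ for all problems in $\mathbb R^n$ and all choices of subgradients if and only if
$$\sum_{k\ge0}\pi_k=+\infty,\qquad\text{where }\ \pi_k=\prod_{j=k}^{k+n-1}(1-\theta_j)\tag{4}$$
(Theorems 2.1 and 4.1). For instance, half steps with a full step at every $m$-th iteration are safe exactly in the dimensions $n<m$.

2. If $\theta_k=\theta<1$, the method satisfies an averaged form of (2) with $c$ of the order of
$$c_n=\theta^2(1-\theta)^n.$$
This gives $\lambda_k-\lambda^*=O(1/k)$, and R-linear convergence under quadratic growth (Theorems 2.3 and 2.4). For $\theta=2/(n+2)$ we have $1/c_n\le2(n+2)^2$.

3. When $(1-\theta)^n\le10^{-3}$, there is a run in which no iteration achieves more than $3c_n$ times its predicted decrease (Theorem 4.2).

Bundle methods for fractional programs have been developed further since [15]; see [2]. For convex minimization, the complexity bounds of Kiwiel [10], Díaz and Grimmer [8], and Liao and Zheng [13] for the test (2) become void as $c\to0$. Liang and Monteiro [12] replace (2) by a test on the accuracy of the proximal subproblem. Astorino et al. [3] also place the new center on a segment, within a nonmonotone method with its own rule for choosing that point. To our knowledge, the three results above are new even for convex minimization, that is, for $p=1$ and $g_1=1$.

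The closest earlier idea is the relative interior rule of Werner and Průša [16] for block-coordinate minimization. They observe that a step which fails to decrease the objective can still lead to a face of higher dimension, and they obtain convergence to a set of local minima in a coordinate-wise sense. Theorem 2.1 rests on a quantitative form of this observation. Our rates come from a volume estimate for lift zonoids [11], which is an $L^1$ analogue of the elliptical potential lemma used in online learning [1].

Section 2 presents the relaxed method, its convergence and its rates. Section 3 explains how to build the models. Section 4 contains the worst-case examples, and Sect. 5 lists what remains open.

## 2 A relaxed inexact proximal point method

As in [15], a point $x^0\in X$ is given, and each $f_i-\lambda g_i$ is assumed convex on $X$ for all real $\lambda\in[\lambda^*,\lambda_0]$. We write $S=\{x\in X\mid\lambda(x)\le\lambda_0\}$ and denote the solution set by $X^*$. Let $s^k$ be a subgradient of $F^k$ at $x^k$, and let $\ell_k(x)=\langle s^k,x-x^k\rangle$ be the corresponding cut.

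**Definition 2.1** A convex function $\varphi^k:\mathbb R^n\to\mathbb R$ is a *0-approximation* of $F^k$ at $x^k$ if $\ell_k\le\varphi^k\le F^k$ on $X$ and the point $y^k$ given by (1) satisfies $F^k(y^k)\le0$.

**Algorithm 2.1**

0. Start from $x^0$, with $\lambda_0=\lambda(x^0)$ and $k=0$.
1. Choose $w^k>0$, $\alpha_k>0$ and a 0-approximation of $F^k$ at $x^k$. Compute $y^k$ by (1) and $x^{k+1}$ by (3). Set $\lambda_{k+1}=\lambda(x^{k+1})$, increase $k$ by 1, and repeat.

We consider runs in which no $x^k$ is optimal. Assumption (A1) below is in force throughout this section, and (A2) only where stated.

**(A1)** There are positive constants such that $\underline w\le w_i^k\le\overline w$, $\alpha_k\ge\underline\alpha$ and $\|s^k\|\le L$ for all $i,k$, and $g_i\le\gamma$ on $S$. We set $b=\gamma/\underline w$.

**(A2)** The set $S$ is bounded, with diameter $R$. We set $a=\min_i\min_Sg_i/\overline w>0$.

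We use the notation

$$d^k=y^k-x^k,\qquad D_k=-\varphi^k(y^k),\qquad e_k=\lambda_k-\lambda^*.$$

Thus $D_k$ is the predicted decrease. The first lemma collects standard estimates.

**Lemma 2.1** *For every $k$:*

*(i) $\lambda(y^k)\le\lambda_k$ and $\lambda_{k+1}\le\lambda_k$;*

*(ii) $\ell_k(y^k)\le-D_k$, and $\ell_k(x)\le b\,(\lambda(x)-\lambda_k)^+$ for all $x\in S$;*

*(iii) $\|d^k\|^2\le\alpha_kD_k$, and for all $z\in X$,*
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2\theta_k\alpha_k\,[F^k(z)+D_k];$$

*(iv) under (A2),*
$$D_k\ge\min\Big\{\frac{ae_k}2,\ \frac{\underline\alpha a^2e_k^2}{2\operatorname{dist}(x^k,X^*)^2}\Big\}.$$

*Proof* By induction $\lambda_k\le\lambda_0$, so $F^k$ is convex. It is nonpositive on $[x^k,y^k]$, and $F^k(x)\le0$ is equivalent to $\lambda(x)\le\lambda_k$. This gives (i). Part (ii) follows from $\ell_k\le\varphi^k\le F^k$ and

$$F^k(x)\le\max_i\,(\lambda(x)-\lambda_k)\,g_i(x)/w_i^k.\tag{5}$$

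Strong convexity in (1) gives, for $z\in X$,

$$\|d^k\|^2+\|y^k-z\|^2\le\|x^k-z\|^2+2\alpha_k[F^k(z)+D_k].\tag{6}$$

The choice $z=x^k$ yields the first part of (iii), and convexity of $\|\cdot-z\|^2$ yields the second.

For (iv), let $x^*$ be a solution nearest to $x^k$. By (5), $F^k(x^*)\le-ae_k$. Taking $z=x^k+t(x^*-x^k)$ in (6) gives $D_k\ge tae_k-t^2\|x^*-x^k\|^2/(2\underline\alpha)$. It remains to maximize over $t\in[0,1]$. □

**Theorem 2.1** *Assume (A2), $\inf_k\theta_k>0$ and (4). Then $\lambda_k\to\lambda^*$, and every limit point of $\{x^k\}$ solves $(P)$.*

*Proof* Suppose that $\lim\lambda_k>\lambda^*$. By Lemma 2.1(iv), $D_k\ge\eta$ for some $\eta>0$ and all $k$. The numbers $\Delta_k=\lambda_k-\lambda_{k+n}$ are summable. Hence, by (4), there is a subsequence along which $\pi_k>0$ and $\Delta_k/\pi_k\to0$. For $k$ in this subsequence, consider the matrix

$$M_k=\big(\langle s^i,d^j\rangle\big)_{k\le i,j\le k+n}.$$

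It has order $n+1$ and rank at most $n$. Its entries are bounded by $LR$, and its diagonal entries are at most $-\eta$.

Fix $i\in\{k+1,\dots,k+n\}$ and put $\psi=b\Delta_k-\ell_i$. By Lemma 2.1(i) and (ii), this affine function is nonnegative at $x^j$ and $y^j$ for all $j\ge k$. So (3) gives $\psi(x^{j+1})\ge(1-\theta_j)\psi(x^j)$. Since $\psi(x^i)=b\Delta_k$, we obtain

$$0\le\psi(x^j)\le b\Delta_k/\pi_k\qquad(k\le j\le i).$$

Therefore, for $k\le j<i$,

$$\theta_j|\langle s^i,d^j\rangle|=|\psi(x^{j+1})-\psi(x^j)|\le b\Delta_k/\pi_k .$$

The entries of $M_k$ below the diagonal thus tend to zero. A limit point of the singular matrices $M_k$ is then triangular with nonzero diagonal entries, which is impossible. The last assertion follows from the continuity of $\lambda(\cdot)$. □

For the rest of this section, $\theta_k=\theta\in(0,1)$ and $\rho=1-\theta$. To obtain rates, we replace the rank argument with a volume argument. Define

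$$\mu_{i0}=\rho^{i-1},\qquad\mu_{ij}=\theta\rho^{i-1-j}\quad(1\le j<i),$$

so that $\sum_{j<i}\mu_{ij}=1$ for each $i\ge1$.

**Lemma 2.2** *Let $z^0,\dots,z^N\in\mathbb R^n$ lie within distance $R'$ of $z^0$. Let $\psi_1,\dots,\psi_N$ be affine functions with gradients of norm at most $L$. Let $r>0$ and*

$$W_i\ge2\rho^{i-1}rL+\sum_{j<i}\mu_{ij}|\psi_i(z^j)|.$$

*Then*

$$\prod_{i=1}^N\rho^n\Big(\rho+\frac{\theta|\psi_i(z^i)|}{W_i}\Big)\le\Big(1+\frac{R'}r\Big)^n.$$

*Proof* Let $\mathbb B$ be the unit ball of $\mathbb R^n$ and let $v^j=(z^j,1)$. Define convex bodies in $\mathbb R^{n+1}$ by

$$Z_0=(r\mathbb B\times\{0\})+[0,v^0],\qquad Z_i=\rho Z_{i-1}+[0,\theta v^i].$$

Then $\operatorname{vol}Z_0=r^n\operatorname{vol}\mathbb B$ and

$$Z_{i-1}=(\rho^{i-1}r\mathbb B\times\{0\})+\sum_{j<i}\mu_{ij}[0,v^j].$$

Every $(x,t)\in Z_N$ satisfies $0\le t\le1$ and $\|x-tz^0\|\le R'+r$. So $\operatorname{vol}Z_N\le(R'+r)^n\operatorname{vol}\mathbb B$.

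Now let $Z$ be a convex body on which a linear form $\Psi$ has oscillation at most $W$, and let $\Psi(v)\ne0$. Each chord of $Z$ parallel to $v$ has length at most $\|v\|W/|\Psi(v)|$, and adding $[0,v]$ lengthens it by $\|v\|$. By Fubini's theorem,

$$\operatorname{vol}(Z+[0,v])\ge(1+|\Psi(v)|/W)\operatorname{vol}Z.$$

This also holds when $\Psi(v)=0$.

Take $Z=\rho Z_{i-1}$, $v=\theta v^i$, and the linear form with $\Psi(x,1)=\psi_i(x)$. Its oscillation on $Z$ is at most $\rho W_i$. Hence

$$\operatorname{vol}Z_i\ge\rho^{n+1}\Big(1+\frac{\theta|\psi_i(z^i)|}{\rho W_i}\Big)\operatorname{vol}Z_{i-1}.$$

Multiplying these inequalities proves the lemma. □

**Proposition 2.1** *Let $m\ge0$, $N\ge1$ and $h>0$, and suppose that $\|y^k-x^m\|\le R'$ for $m\le k<m+N$. Define $h_m=h$ and $h_{k+1}=\rho h_k+\lambda_k-\lambda_{k+1}$. Then*

$$\prod_{k=m}^{m+N-1}\rho^n\Big(\rho+\frac{\theta D_k}{2bh_k}\Big)\le\Big(1+\frac{LR'}{bh}\Big)^n,\tag{7}$$

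*and consequently*

$$c_n\Big(\prod_{k=m}^{m+N-1}D_k\Big)^{1/N}\le2b\Big(1+\frac{LR'}{bh}\Big)^{n/N}\ \frac{h+\lambda_m-\lambda_{m+N}}N.\tag{8}$$

*Proof* We apply Lemma 2.2 with $r=bh/L$, $z^0=x^m$, $z^i=y^{m+i-1}$ and $\psi_i=\ell_{m+i-1}$. Put $k=m+i-1$. By (3), $x^k=\sum_{j<i}\mu_{ij}z^j$, so $\sum_{j<i}\mu_{ij}\ell_k(z^j)=0$. By Lemma 2.1(i) and (ii),

$$\sum_{j<i}\mu_{ij}|\ell_k(z^j)|=2\sum_{j<i}\mu_{ij}\ell_k(z^j)^+\le2b(\Lambda_k-\lambda_k),$$

where $\Lambda_m=\lambda_m$ and $\Lambda_{k+1}=\rho\Lambda_k+\theta\lambda_k$. Induction gives $h_k=\rho^{k-m}h+\Lambda_k-\lambda_k$. So we may take $W_i=2bh_k$, and (7) follows from $|\ell_k(y^k)|\ge D_k$.

Summing the recursion for $h_k$ gives $\theta\sum_{k=m}^{m+N-1}h_k\le h+\lambda_m-\lambda_{m+N}$. To obtain (8), drop the term $\rho$ inside each parenthesis on the left of (7), and bound the geometric mean of the $h_k$ by their arithmetic mean. □

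For comparison, method B1 satisfies $cD_k\le b(\lambda_k-\lambda_{k+1})$ at every iteration, by (2) and [15, (10)]. Inequality (8) is an averaged version of this property, obtained without testing for it. As a first consequence, (A2) can be dropped when $\theta$ is constant and $\{\alpha_k\}$ is bounded.

**Theorem 2.2** *Let $\theta_k=\theta\in(0,1)$ and $\alpha_k\le\overline\alpha$ for all $k$. Then $\lambda_k\to\lambda^*$, even if $S$ is unbounded or $(P)$ has no solution.*

*Proof* Suppose that $\hat\lambda=\lim\lambda_k>\lambda^*$, and choose $z\in X$ with $\lambda(z)<\hat\lambda$. By (5), there is $\eta>0$ with $F^k(z)\le-2\eta$ for all $k$. From $\|d^k\|^2\le\overline\alpha D_k\le\overline\alpha L\|d^k\|$ we get $\|d^k\|\le\overline\alpha L$ and $D_k\le\overline\alpha L^2$.

Apply (7) with $R'=N\overline\alpha L$, and note that $h_k\le H:=h+\lambda_m-\hat\lambda$. If $Q_N$ of the indices $m\le k<m+N$ satisfy $D_k>\eta$, then

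$$\rho^{(n+1)N}\Big(\frac{\theta\eta}{2bH}\Big)^{Q_N}\le\Big(1+\frac{N\overline\alpha L^2}{bh}\Big)^n.$$

When $2bH<\theta\eta$, the set $\{k\mid D_k>\eta\}$ therefore has upper density at most $(n+1)\ln(1/\rho)/\ln(\theta\eta/(2bH))$. We can make $H$ arbitrarily small by the choice of $m$ and $h$, so this density is zero. Hence $\sum_{k<N}\alpha_k(D_k-2\eta)\to-\infty$, which contradicts Lemma 2.1(iii). □

**Theorem 2.3** *Assume (A2), and let $\theta_k=\theta\in(0,1)$ and $0<\varepsilon<e_0$. Then $e_k\le\varepsilon$ as soon as*

$$k\ge\frac{32\,bR^2}{c_n\underline\alpha a^2\varepsilon}+\Big\lceil\log_2\frac{e_0}\varepsilon\Big\rceil\Big[1+\frac{16b}{ac_n}+n\log_2\Big(1+\frac{LR}{b\varepsilon}\Big)\Big].$$

*In particular, $e_k=O(1/k)$.*

*Proof* Let $E\ge\varepsilon$, and suppose that $e_m\le2E$ and $e_{m+N}>E$. If $N\ge n\log_2(1+LR/(b\varepsilon))$, then (8) with $h=E$ and $R'=R$, together with Lemma 2.1(iv), gives

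$$c_n\min\Big\{\frac{aE}2,\frac{\underline\alpha a^2E^2}{2R^2}\Big\}\le\frac{8bE}N.$$

So passing from an error at most $2E$ to an error at most $E$ takes no more than

$$1+n\log_2\Big(1+\frac{LR}{b\varepsilon}\Big)+\frac{16b}{ac_n}+\frac{16\,bR^2}{c_n\underline\alpha a^2E}$$

iterations. Summing over $E=2^j\varepsilon$ for $0\le j<\lceil\log_2(e_0/\varepsilon)\rceil$ gives the bound. □

We now use the growth condition of [14,15]:

**(H)** There are $\delta,\kappa>0$ such that $\max_i\{f_i(x)-\lambda^*g_i(x)\}\ge\kappa\operatorname{dist}(x,X^*)^2$ whenever $x\in X$ and $\operatorname{dist}(x,X^*)<\delta$.

**Theorem 2.4** *Assume (A2) and (H). Let $\theta_k=\theta\in(0,1)$ and $\sigma=\min\{a,\underline\alpha a^2\kappa/\gamma\}/(4b)$. Then:*

*(i) $\limsup_ke_k^{1/k}\le\exp(-\theta\rho^n\min\{\rho,\theta\sigma\})$, and this bound equals $\exp(-\sigma c_n)$ when $\theta\le4/5$;*

*(ii) if also $\alpha_k\le\overline\alpha$ for all $k$, then $\sum_k\|x^{k+1}-x^k\|<+\infty$, and $\{x^k\}$ converges to a solution of $(P)$.*

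*Proof* (i) By Theorem 2.1, $\operatorname{dist}(x^k,X^*)\to0$. So (H) gives $\kappa\operatorname{dist}(x^k,X^*)^2\le\gamma e_k$ from some index $m$ on. By Lemma 2.1(iv), $D_k\ge2b\sigma e_k$ for $k\ge m$.

Take $h=1$ in Proposition 2.1, and put $U_k=e_k+h_k$ and $t_k=h_k/U_k$. Then

$$U_{k+1}=(1-\theta t_k)U_k,\qquad\rho+\frac{\theta D_k}{2bh_k}\ge\frac{\min\{\rho,\theta\sigma\}}{t_k}.$$

By (7) and the inequality between the arithmetic and geometric means,

$$\frac1N\sum_{k=m}^{m+N-1}t_k\ge\rho^n\min\{\rho,\theta\sigma\}\,(1+LR/b)^{-n/N}.$$

Since $e_{m+N}\le U_m\exp(-\theta\sum_{k=m}^{m+N-1}t_k)$, the bound follows. Its form for $\theta\le4/5$ comes from $\sigma\le1/4$.

(ii) Part (i) does not bound the individual steps, so we count the long ones. By (i), there is an integer $K_0\ge1$ such that $e_k\le2^{-t}$ for all integers $t\ge1$ and $k\ge K_0t$. Put $K=4K_0+1$ and

$$N_T(t)=\#\{k<T\mid\|d^k\|>2^{-t}\}.$$

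We claim that $N_T(t)\le Kt$ for all $t\ge t_0$, where $t_0$ does not depend on $T$. This is trivial for $t\ge T$. We argue by downward induction, and assume it for all integers larger than $t$.

Let $m=4K_0t$, and let $k_1<\dots<k_N$ be the indices in $[m,T)$ with $\|d^k\|>2^{-4t}$. Then $N\le4Kt$. The sum of $\|d^k\|$ over the other indices in $[m,T)$ is at most

$$\zeta:=\sum_{i\ge4t}2^{-i}K(i+1)=K(8t+4)2^{-4t}.$$

We apply Lemma 2.2 with $z^0=x^m$, $z^i=y^{k_i}$, $\psi_i=\ell_{k_i}$ and $r=2^{-4t}$. The points $\bar z^i=\sum_{j<i}\mu_{ij}z^j$ satisfy $\bar z^1=x^m$ and $x^{k_i+1}-\bar z^{i+1}=\rho(x^{k_i}-\bar z^i)$. Hence $\|x^{k_i}-\bar z^i\|\le\zeta$, and

$$\sum_{j<i}\mu_{ij}|\psi_i(z^j)|=2\sum_{j<i}\mu_{ij}\psi_i(z^j)^+-\psi_i(\bar z^i)\le2be_m+L\zeta.$$

Since $e_m\le2^{-4t}$, we may take $W_i=2^{-3t}$ if $t_0$ is large enough.

Suppose that $Q$ of the indices $k_i$ satisfy $\|d^{k_i}\|>2^{-t}$. For these, Lemma 2.1 gives $|\psi_i(z^i)|\ge2^{-2t}/\overline\alpha$. Lemma 2.2 then yields

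$$\rho^{4Kt(n+1)}\big(\theta2^t/\overline\alpha\big)^Q\le(1+2^{4t}R)^n.$$

Taking logarithms shows that, for large $t$, the number $Q$ is bounded independently of $t$ and $T$. After enlarging $t_0$ we have $Q\le t$, and so $N_T(t)\le m+Q\le Kt$. This proves the claim.

Letting $T\to\infty$, we obtain

$$\sum_k\|d^k\|\le RKt_0+\sum_{t\ge t_0}2^{-t}K(t+1)<+\infty.$$

Thus $\{x^k\}$ converges, and its limit is a solution by Theorem 2.1. □

## 3 Building 0-approximations

Suppose that at iteration $k$ an oracle returns a subgradient $s(y)$ of $F^k$ at any $y\in X$. We assume that these subgradients are bounded on bounded sets, uniformly in $k$.

Starting from $\varphi_1^k=\ell_k$, let $y_j^k$ be the point (1) for the model $\varphi_j^k$. The new cut and the aggregate cut are

$$C_j^k(y)=F^k(y_j^k)+\langle s(y_j^k),y-y_j^k\rangle,\qquad A_j^k(y)=\varphi_j^k(y_j^k)+\alpha_k^{-1}\langle x^k-y_j^k,y-y_j^k\rangle.$$

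We require the next model to be convex and piecewise linear, with

$$\max\{\ell_k,A_j^k,C_j^k\}\le\varphi_{j+1}^k\le F^k\quad\text{on }X.\tag{9}$$

These are the conditions of Correa and Lemaréchal [5] used in [15], together with the retention of $\ell_k$. They hold for the three-piece model on the left of (9). They also hold for the full model

$$\varphi_{j+1}^k=\max\{\varphi_j^k,C_j^k\},\tag{10}$$

which is model (28) of [15].

**Relaxed Bundle Algorithm** Start from $x^0$, with $k=0$.

*Step 1.* Set $\lambda_k=\lambda(x^k)$, choose $w^k$ and $\alpha_k$, and set $\varphi_1^k=\ell_k$ and $j=1$.

*Step 2.* Compute $y_j^k$. If $F^k(y_j^k)<0$, make a serious step: set $y^k=y_j^k$, define $x^{k+1}$ by (3), increase $k$ by 1 and go to Step 1.

*Step 3.* Otherwise make a null step: choose $\varphi_{j+1}^k$ satisfying (9), increase $j$ by 1 and go to Step 2.

For $\theta_k\equiv1$ this is method B3.

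**Theorem 3.1** *If $x^k$ is not optimal, a serious step occurs after finitely many null steps, and the last model is a 0-approximation. For the same point $x^k$ and the same models, it occurs no later than under the test (2), whatever $c\in(0,1)$.*

*Proof* Let $\bar x$ minimize $F^k+\|\cdot-x^k\|^2/(2\alpha_k)$ on $X$. Since $F^k$ is convex, vanishes at $x^k$ and takes a negative value on $X$, this minimum is negative. In particular $F^k(\bar x)<0$.

By [5, Proposition 4.3], restated in [15, Theorem 3.1], an infinite sequence of null steps with $\max\{A_j^k,C_j^k\}\le\varphi_{j+1}^k\le F^k$ satisfies $y_j^k\to\bar x$. By continuity, the test in Step 2 is therefore eventually passed. Finally, $\varphi_j^k(y_j^k)$ is at most the negative minimum above, so (2) implies $F^k(y_j^k)<0$. □

The results of Sect. 2 thus apply to this algorithm, with $k$ counting serious steps.

## 4 Worst-case examples

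All the examples use model (10). Except in Remark 4.2, they have $p=1$, $g_1=1$ and $w^k=1$, so the two usual choices $w^k=1$ and $w^k=g(x^k)$ agree. The first is the familiar oscillation of gradient methods with simple decrease (see [4, Sect. 1.2]), with the value of $\alpha_k$ used in [15].

**Example 4.1** Let $X=[-1,1]^2$, $f_1(x)=x_1^2+x_2^2/200$, $\alpha_k=50$ and $x^0=(1,1)$. Method B3 accepts every first trial point and generates $x^k=((-1)^k,2^{-k})$. Thus $\lambda_k\to1$, whereas $\lambda^*=0$.

To exhibit the role of the dimension, let $u_0,\dots,u_n\in\mathbb R^n$ be unit vectors with $\langle u_i,u_j\rangle=-1/n$ for $i\ne j$. Their sum is zero, and their convex hull contains the ball of radius $1/n$ about the origin. Put $\xi_i(x)=\langle u_i,x\rangle$, and define the problem $(T_n)$ by

$$f_1(x)=\max_i\max\{\xi_i(x),\,2\xi_i(x)-1\},\qquad X=\{x\mid\max_i\xi_i(x)\le1\}.$$

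On $X$ we have $\lambda(x)=\max_i\xi_i(x)$. Hence $\lambda^*=0$ and $X^*=\{0\}$, and the level set of value $\lambda$ is the simplex with vertices $-n\lambda u_i$.

Let $0<\lambda_k\le1/(n+2)$ and $q_k\in(0,1)$. During iteration $k$ the oracle answers as follows.

- At an interior point of $X$ it returns $u_i$, for an index $i$ maximizing $\xi_i$. We write $s^k=u_{i_k}$.
- At a boundary point $y$ it returns $\beta_ku_l$, where $\xi_l(y)=1$ and $\beta_k=(1+nq_k\lambda_k)/(1-q_k\lambda_k)$.

Since $1\le\beta_k\le2$, these vectors are subgradients of $f_1$ on $\mathbb R^n$.

**Lemma 4.1** *If $\alpha_k\ge2n$, then iteration $k$ makes $n$ null steps and ends with*

$$y^k=-nq_k\lambda_ku_{i_k},\qquad D_k=(1+nq_k)\lambda_k.$$

*Proof* We drop the index $k$. The cut at $x$ is $\xi_i-\lambda$. The cut returned at a boundary point with $\xi_l=1$ is

$$1-\lambda+\beta(\xi_l-1)=\beta(\xi_l-q\lambda)-(1+nq)\lambda.\tag{11}$$

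Suppose that the model consists of the cut at $x$ and the cuts (11) for $l\in J$, where $i\notin J$, and that some index $j$ lies outside $J\cup\{i\}$. If the trial point $y$ were interior to $X$, then $(x-y)/\alpha$ would be a convex combination of $u_i$ and the $\beta u_l$ with $l\in J$. This would give

$$\xi_j(y)\ge\xi_j(x)+\alpha/n\ge2-n\lambda>1,$$

which is impossible. So $y$ is on the boundary, and the step is null. The index $l$ returned at $y$ is not in $J\cup\{i\}$, because a piece with that index is positive at $y$, while the model is not. After $n$ null steps, all indices are therefore present.

At $v=-nq\lambda u_i$, all $n+1$ pieces equal $-(1+nq)\lambda$. The subdifferential of the model at $v$ is the convex hull of $u_i$ and the $\beta u_l$ with $l\ne i$. It contains $0$, hence every $u_l$, and hence the ball of radius $1/n$. Since $\|x-v\|/\alpha\le2n\lambda/\alpha\le1/n$, the next trial point is $v$. It is accepted because $F(v)=(q-1)\lambda<0$. □

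We can now prove the converse of Theorem 2.1.

**Theorem 4.1** *Let $n\ge1$ and $\alpha_k\ge\underline\alpha>0$, and let $\theta_k\in(0,1]$ satisfy $\sum_k\pi_k<+\infty$. Then there are a convex piecewise linear problem on a simplex of $\mathbb R^n$, a starting point and a bounded choice of subgradients for which the Relaxed Bundle Algorithm gives $\lim\lambda_k>\lambda^*$.*

*Proof* Multiplying $f_1$ by a positive constant has the same effect on the iterates as multiplying every $\alpha_k$ by it. So we may assume $\alpha_k\ge2n$ and use $(T_n)$, with $0<\lambda_0\le1/(n+2)$. Choose $q_k\in(1-2^{-k},1)$ so that $x^{k+1}\ne0$; this excludes at most one value. Then $\lambda_k>0$ for all $k$. Write $\rho_k=1-\theta_k$.

Fix $k$. There are $n+1$ indices, so some $j$ differs from $i_k,\dots,i_{k+n-1}$. By Lemma 4.1,

$$\xi_j(x^{l+1})=\rho_l\,\xi_j(x^l)+\theta_lq_l\lambda_l\qquad(k\le l<k+n).\tag{12}$$

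The gaps $G_l=\lambda_l-\xi_j(x^l)$ lie in $[0,(n+1)\lambda_l]$, and (12) can be written as

$$G_{l+1}+(\lambda_l-\lambda_{l+1})=\rho_lG_l+\theta_l(1-q_l)\lambda_l.$$

Both terms on the left are nonnegative. Iterating this identity gives

$$\lambda_{k+n-1}-\lambda_{k+n}\le\varepsilon_k\lambda_k,\qquad\text{where }\ \varepsilon_k=(n+1)\pi_k+2^{1-k}.\tag{13}$$

The series $\sum_k\varepsilon_k$ converges.

Relation (12) also gives $\xi_j(x^{k+1})\ge(\theta_kq_k-n\rho_k)\lambda_k$, and $\xi_j(x^{l+1})\ge q_l\xi_j(x^l)$ whenever $\xi_j(x^l)\ge0$. Since $\pi_k\to0$, we have $\liminf\rho_k=0$. We can therefore choose $k$ so large, and with $\rho_k$ so small, that

$$\lambda_{k+n}\ge\xi_j(x^{k+n})\ge\lambda_k/2\qquad\text{and}\qquad\sum_{l>k}\varepsilon_l\le1/4.$$

Summing (13) over the indices larger than $k$ gives $\lim_l\lambda_l\ge\lambda_k/4>0=\lambda^*$. □

For example, the choice $\theta_k=1-(k+2)^{-\nu}$ with $\nu>0$ guarantees convergence in $\mathbb R^n$ exactly when $n\nu\le1$.

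**Remark 4.1** Take $n\ge2$ and $\theta_k\equiv1$ in this construction, and start at a vertex of the level simplex. Then $x^k=-n\lambda_ku_m$ for some $m\ne i_k$. From $x^k$ to $y^k$, the function $\xi_m$ increases to $q_k\lambda_k$, while each $\xi_j$ with $j\notin\{m,i_k\}$ decreases to $q_k\lambda_k$. So $y^k$ is the unique minimizer of the objective on the line through these two points. Method B3 followed by an exact line search therefore fails as well.

**Theorem 4.2** *Let $\theta_k=\theta\in(0,1)$ with $(1-\theta)^n\le10^{-3}$, and let $\alpha_k\ge2n$. For $(T_n)$ there are a starting point with $\lambda_0=1/(n+2)$ and a choice of subgradients such that, for all $k$,*

$$e_k=\big(1-2(n+1)c_n\big)^ke_0,\qquad\lambda_k-\lambda_{k+1}\le3c_nD_k.$$

*Proof* Put $\rho=1-\theta$, $\tau=1-2(n+1)c_n$ and $\omega=n\ln(1/\rho)$. Then $n\theta\le\omega$ and $\omega\ge\ln1000$, so

$$n(1-\tau)\le4\omega^2\exp(-\omega)<0.2,\qquad\frac{1-\tau}\theta\le4\omega\exp(-\omega)<0.03.$$

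In particular $\tau^n>0.8$ and $t:=\tau/\rho>1$. Moreover,

$$V:=\sum_{i=0}^nt^i\ge\tau^n\,\frac{1-\rho^{n+1}}{\theta\rho^n}>\frac1{2\theta\rho^n}=\frac{(n+1)\theta}{1-\tau}.$$

Consequently the number

$$q=\frac{1-(1-\tau)/\theta}{1-(n+1)/V}=\frac{\tau-\rho}{\theta}\cdot\frac V{V-n-1}$$

belongs to $(0.97,1)$. Take $q_k=q$. Reading the indices of $u$ and $\xi$ modulo $n+1$, define

$$x^k=-\theta nq\lambda_0\sum_{m\ge0}\rho^m\tau^{k-1-m}u_{k-1-m}.$$

The value $\xi_j(-nu_l)$ is $-n$ if $l=j$, and $1$ otherwise. Summing the geometric series gives, for $0\le i\le n$,

$$\xi_{k+i}(x^k)=\frac{\theta q\lambda_0\tau^k}{\tau-\rho}\Big(1-\frac{(n+1)t^i}V\Big)=\lambda_0\tau^k\,\frac{V-(n+1)t^i}{V-n-1}.$$

The maximum is attained only at $i=0$. Thus $\lambda(x^k)=\lambda_0\tau^k$ and $i_k\equiv k$. Also,

$$x^{k+1}=\rho x^k+\theta(-nq\lambda_0\tau^ku_k).$$

By Lemma 4.1, $\{x^k\}$ is the sequence generated by the algorithm. Finally,

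$$\frac{\lambda_k-\lambda_{k+1}}{D_k}=\frac{2(n+1)c_n}{1+nq}\le\frac{2c_n}q\le3c_n.\qquad\square$$

In this run, halving the error takes at least $1/(4(n+1)c_n)$ serious steps. Here $a=b=L=1$ and $R<2$, so Theorem 2.3 guarantees the first halving within $O(1/c_n)$ serious steps. The two bounds differ by a factor $O(n)$, and the exponential factor $(1-\theta)^{-n}$ is therefore sharp.

**Remark 4.2** The run of Theorem 4.2 does not require a specially chosen oracle. On the same set $X$, take the $2n+2$ linear ratios $\xi_l/1$ and $2\xi_l/(1+(n+2)q)$, with unit weights, and let the oracle return the gradient of any active piece. The function $\lambda(\cdot)$ is unchanged. The new pieces of $F^k$ are given by the right-hand side of (11) with $\beta=2$. They are negative at $x^k$, and they are the only active pieces on the boundary of $X$. So the proofs of Lemma 4.1 and Theorem 4.2 carry over.

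## 5 Conclusions and perspectives

For convex data and under (A1) and (A2), simple decrease with relaxation parameters bounded away from zero guarantees convergence in $\mathbb R^n$ exactly when (4) holds. Method B3 violates this condition, and every constant relaxation $\theta<1$ satisfies it. A constant relaxation also gives an $O(1/k)$ rate in serious steps, and an R-linear rate under (H). The price is the factor $1/c_n$, which is exponential in $n$ for fixed $\theta$ and quadratic for $\theta=2/(n+2)$. These are worst-case results, and we do not claim that the relaxed method is faster than B1 in practice.

Three questions remain open. We proved convergence of the whole sequence $\{x^k\}$ only under (H) with bounded $\alpha_k$, and we do not know whether (H) can be removed. Our proofs use the cut at $x^k$, so they do not cover the two-piece model (27) of [15] unless that cut is added. Finally, a factor of order $n$ separates the bounds of Theorems 2.3 and 4.2.
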